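\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\ave}{\operatorname{ave}}
\begin{document}

\noindent{\large\bf Plug-in Inference for Conditional Hazards from Early-Stopped Training of Smooth Nonconvex Networks}

\vspace{.2in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:}
Hazard networks are fitted by running a gradient method on the censored likelihood until a validation likelihood stops improving. We show that this stopping rule can take the place of a bias correction. We study projected gradient descent on networks whose output and first two parameter derivatives lie in a fixed class of small entropy. These include mean-field networks of fixed depth and arbitrary width with smooth activations and bounded weights. Validation is checked after blocks of slowly growing length, and the last weights are kept. If the fit is consistent, at a rate matched to the block length, the projected training gradient at the stop is $o_p(n^{-1/2})$. Plug-in averages of the hazard are then asymptotically linear along the tangent directions that the network has learned. No convexity or kernel approximation is used. For two architectures with a Fourier output layer and a sufficiently smooth log hazard, we prove consistency rather than assume it. From every initialization we then obtain a uniform central limit theorem, efficient plug-in estimators, and valid one-sample and two-sample tests. The growth of the blocks cannot be dropped: in a one-parameter model, restoring the best weights turns a nominal 5\% test into a 19\% test.

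\section{Introduction}

Survival times are right-censored when follow-up ends before the event occurs. Such data are usually analyzed under the Cox (1972) model or another structured model, and neural networks offer a way to relax that structure (Zhong et al., 2022; Ghosal et al., 2026). Su et al. (2024) model the whole log conditional hazard by a network in time and covariates. Their tests rest on a central limit theorem for weighted averages of the fitted network, with no bias correction. That theorem concerns an exact maximizer of the likelihood. Their computations, like most others, stop a gradient method according to a validation sample. The difference matters: plug-in normality requires the score equations to be solved to within $o_p(n^{-1/2})$, and early stopping is a decision not to finish solving them.

Existing routes to root-$n$ inference enforce these equations in other ways. One can optimize almost exactly over a sieve or a ball (Shen, 1997; Nickl, 2007), or undersmooth (van der Laan et al., 2023). One can also add a debiasing or targeting step (van der Laan and Rubin, 2006; Chernozhukov et al., 2018; Farrell et al., 2021; Cho et al., 2024; Gu et al., 2026). Estimators that are both rate optimal and efficient for many functionals were studied by Bickel and Ritov (2003), and recently, for convex regularized fits, by Garc\'ia Meixide et al. (2026). For early stopping, error rates are known for kernel methods and for networks close to their tangent kernel (Raskutti et al., 2014; Li et al., 2024). In the kernel setting there are also tests (Liu and Cheng, 2018) and a functional central limit theorem (Dombry and Duchamps, 2026). Mahsereci et al. (2017) connect stopping with the sampling noise of the gradient. We know of no earlier result that derives plug-in normality from a validation stopping rule for a nonconvex network.

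This paper makes four contributions, all for smoothly parametrized networks with bounded parameters. First, we give a finite-sample bound on the training gradient at any validation stop where the fit is near the truth. It holds simultaneously for all initializations, and it is below the root-$n$ level when the last block of steps is long. Second, we deduce the functional expansion of Su et al. (2024) for the computed estimator. For a general network this needs an $o_p(n^{-1/4})$ error and a weight function close to the learned tangent set; on the hazard scale, consistency suffices for weights in that set. Third, for two architectures we remove every assumption on the outcome of training. One of them covers all H\"older exponents above $(p+1)/2$, where $p$ is the number of covariates. Fourth, we show that bounded blocks, or a return to the best weights, can give a non-Gaussian limit.

The mechanism is as follows. Suppose the gradient stays of order $n^{-1/2}$ during a block of duration $M$. The training loss then falls by about $M/n$, and the parameters move by at most about $M/\sqrt n$. By the curvature of the likelihood, the fitted \emph{function} moves by only about $\sqrt{M/n}$. Such a move carries too little sampling noise to hide a gain of $M/n$ from the validation sample, so training does not stop.

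Section 2 describes the networks and the estimator. Section 3 gives the finite-sample bounds, and Section 4 the limit theorems and tests. Section 5 discusses limitations. All proofs are in the supplementary materials at the end.

\section{Methodology}

\subsection{Deep Neural Networks}

Put $d=p+1$ and $\Omega=[0,1]^d$. A network is a family of functions $g_\theta:\Omega\to\mathbb R$, indexed by a compact convex subset $\Theta$ of a Euclidean space with norm $|\cdot|$. The family may depend on $n$. We write $\dot g_\theta[v]$ and $\ddot g_\theta[v,v]$ for the first two derivatives in $\theta$ in direction $v$.

Our examples use a fully connected block $F_\omega=z^{L+1}$ with fixed depth $L$ and arbitrary hidden widths $p_1,\dots,p_L$:
$$
z^1=\nu^0+d^{-1}W^0u,\qquad z^{l+1}=\nu^l+p_l^{-1}W^l\sigma(z^l),\quad l=1,\dots,L .
$$
All entries of $\omega=(W^l,\nu^l)_l$ lie in $[-B,B]$. The activation $\sigma$ has bounded derivatives of every positive order, as do tanh, softplus and GELU. With $\ave$ denoting an average over indices, the norm is
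$$|\omega|^2=\sum_l\{\ave_{ij}(W^l_{ij})^2+\ave_i(\nu^l_i)^2\}.$$
This is the mean-field scaling (Nguyen and Pham, 2023), in which hidden weights can move by order one at any width.

We also use a Fourier layer
$$f^s_\beta=\sum_j\beta_j(1+|\xi_j|^2)^{-s/2}e_j,\qquad |\beta|\le B_1 .$$
The $e_j$ are the sines and cosines of a fixed, sufficiently large period, with integer frequencies $\|\xi_j\|_\infty\le J$, where $J^d\ge\sqrt n$. The three examples are
$$
\text{(N1)}\ \ F_\omega,\qquad \text{(N2)}\ \ F_\omega+f^s_\beta,\qquad \text{(N3)}\ \ f_\beta^{s+2}\circ(\mathrm{id}+\kappa F_\omega).
$$
In (N3), $F_\omega$ has $d$ outputs, and the fixed $\kappa>0$ is small enough that $\kappa F_\omega$ is $1/2$-Lipschitz for all $\omega$. Network (N2) is of ``wide and deep'' type (Cheng et al., 2016), and (N3) is a residual network with a kernel head (Liu et al., 2020). Both $\omega$ and $\beta$ are trained.

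\subsection{Estimation}

Let $T$ and $C$ be survival and censoring times and let $X\in[0,1]^p$. We observe $Z=(Y,\Delta,X)$, where $Y=\min(T,C,1)$ and $\Delta=I\{T\le\min(C,1)\}$. For a function $f$ on $\Omega$, set
$$
Nf=\Delta f(Y,X),\qquad Rf=\int_0^Yf(t,X)\,dt .
$$
The log-likelihood of a log hazard $g$, and its score in direction $h$, are
$$
l(g)=Ng-Re^g,\qquad \psi(g)[h]=Nh-R(e^gh).
$$
Let $\PP$ be the law of $Z$. Define the at-risk measure $\mu$ by $\int f\,d\mu=\PP Rf$, and put $\|f\|^2=\int f^2d\mu$.

Let $\PP_n$ and $\PP'$ be the empirical measures of independent i.i.d.\ training and validation samples of sizes $n$ and $n'\le n$. The two losses are $Q(\theta)=-\PP_nl(g_\theta)$ and $Q'(\theta)=-\PP'l(g_\theta)$. With $\Pi$ the projection onto $\Theta$, we iterate
\begin{equation}\label{gd}
\theta_{k+1}=\Pi\{\theta_k-\eta\nabla Q(\theta_k)\},\qquad g^{(k)}=g_{\theta_k}.
\end{equation}
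The start $\theta_0\in\Theta$ may be any function of the training sample, for instance the output of another optimizer.

Fix integers $K\ge0$ and $m\ge1$. Let $k^*$ minimize $Q'(\theta_k)$ over $0\le k\le K$. Let $\hat k$ be the first of $k^*,k^*+m,k^*+2m,\dots$ that satisfies
\begin{equation}\label{stop}
Q'(\theta_{k+m})\ge Q'(\theta_k)-1/n .
\end{equation}
The estimator keeps the last weights:
$$\hat\theta=\theta_{\hat k+m},\qquad \hat g=g_{\hat\theta}.$$
For $K=0$, this rule checks the validation loss every $m$ steps and stops at the first check that shows no improvement beyond $1/n$. We call $M=\eta m$ the duration of a block.

We measure stationarity by the smallest number $\Gamma(\theta)\ge0$ such that
$$
-\langle\nabla Q(\theta),\theta'-\theta\rangle\le\Gamma(\theta)|\theta'-\theta|\quad\text{for all }\theta'\in\Theta .
$$
In the interior of $\Theta$ it equals $|\nabla Q(\theta)|$.

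\section{Nonasymptotic Error Bounds}

The constants $A,A_1\ge1$ and $\gamma\in(0,1)$, and the classes $\FF$ and $\HH$ below, do not depend on $n$. Put $\tau_n=n^{-1/(2+2\gamma)}$, so that $\tau_n^2=o(n^{-1/2})$.
\begin{itemize}
\item[(C1)] $\FF\subset C(\Omega)$ is compact, convex and symmetric, and its elements are bounded by $A$. Its covering numbers satisfy $\log\mathcal N(\epsilon,\FF,\|\cdot\|_\infty)\le A\epsilon^{-2\gamma}$ for all $\epsilon>0$.
\item[(C2)] $T$ and $C$ are independent given $X$. The conditional hazard on $\Omega$ is $e^{g_0}$, with $g_0\in\FF$.
\item[(C3)] $\Theta$ has diameter at most $A$, and $\theta\mapsto g_\theta(u)$ is twice continuously differentiable. For all $\theta\in\Theta$ and $|v|\le1$, the functions $g_\theta$, $\dot g_\theta[v]$ and $\ddot g_\theta[v,v]$ belong to $\FF$.
\end{itemize}
Nothing else is assumed about censoring. The next condition, used only where stated, says that every linearization of the network can reach $g_0+h$.
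\begin{itemize}
\item[(C4)] There is a symmetric class $\HH\subset\FF$ containing $0$ with the following property. For all $\theta\in\Theta$ and $h\in\HH$, some $\theta'\in\Theta$ satisfies $\|g_\theta+\dot g_\theta[\theta'-\theta]-g_0-h\|\le A_1\tau_n$.
\end{itemize}

\begin{proposition}[Examples]\label{ex}
Let $s>d/2$ and $\gamma=d/(2s)$, and let $\FF$ be a sufficiently large ball of the Sobolev space $H^s(\Omega)$. Then (C1) holds, and (N1)--(N3) satisfy (C3) with $A$ independent of the widths and of $J$.

Let $\HH$ be a centered ball of $H^s(\Omega)$ for (N2), or of $H^{s+2}(\Omega)$ for (N3), and suppose $g_0\in\HH$. If $X$ has a bounded density and $B_1$ is a sufficiently large constant, then (C4) holds.
\end{proposition}

Put $\eta_0=(3A^2e^A)^{-1}$. We write $a\lesssim b$ when $a\le cb$ for a constant $c$ depending only on $A$, $A_1$, $\gamma$ and the probability level $\delta$.

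\begin{theorem}[Score bound at a validation stop]\label{score}
Assume (C1)--(C3) and fix $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all $\theta_0\in\Theta$, all $\eta\le\eta_0$ and $m$ with $1\le M\le (n')^{1/4}$, and all $k$ satisfying (\ref{stop}).

(a) If $\|g^{(k)}-g_0\|\le A_1/M$, then
\begin{equation}\label{main}
\Gamma(\theta_{k+m})\lesssim\frac{M^{-(1-\gamma)/2}}{\sqrt{n'}},\qquad
\|g^{(k+m)}-g^{(k)}\|^2\lesssim\frac{M^\gamma}{n'} .
\end{equation}

(b) Under (C4), the bounds (\ref{main}) hold without the assumption in (a), and
$$
\sup_{h\in\HH}|\PP_n\psi(g^{(k+m)})[h]|+\|g^{(k+m)}-g_0\|^2\lesssim\frac{M^{-(1-\gamma)/2}}{\sqrt{n'}}+\tau_n^2 .
$$
\end{theorem}

The iterates need not converge, and the tangent kernel may change arbitrarily within the limits of (C3). Because the bound is simultaneous, it survives any number of restarts and any data-dependent choice among them.

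The last block costs little in prediction. Let $e_n$ be the smallest of the errors $\|g^{(k)}-g_0\|$ for $k\le K$ or $k=\hat k$, and put $\ell_n=\log(K+2nm)$.

\begin{theorem}[Oracle inequality]\label{oracle}
Assume (C1)--(C3), $\eta\le\eta_0$, $1\le M\le(n')^{1/4}$ and $\ell_n\le\sqrt{n'}$. With probability at least $1-2\delta$, if $e_n\le A_1/M$ or (C4) holds, then (\ref{main}) holds at $k=\hat k$ and
$$
\|\hat g-g_0\|^2\lesssim e_n^2+\frac{M^\gamma+\ell_n}{n'} .
$$
If (C4) holds and $\eta K\ge n^2$, then also $e_n\lesssim\tau_n$ on this event.
\end{theorem}

\noindent{\it Other optimizers.} Apart from one step that concerns the last iterate, the proofs use (\ref{gd}) only through the inequality
\begin{equation}\label{descent}
Q(\theta_j)-Q(\theta_{j+1})\ge\frac{|\theta_{j+1}-\theta_j|^2}{4\eta}+\frac{\eta}{16}\Gamma(\theta_{j+1})^2,
\end{equation}
a descent condition in the style of Attouch et al. (2013). Theorems \ref{score}, \ref{oracle}, \ref{clt} and \ref{tests} therefore hold for every algorithm on $\Theta$ that uses only the training sample and satisfies (\ref{descent}), provided that we return the iterate of the last block with the smallest $\Gamma$. One such algorithm proposes an Adam step and falls back on (\ref{gd}) whenever the proposal violates (\ref{descent}).

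\section{Asymptotic Results}

We impose the following conditions on the tuning parameters.
\begin{itemize}
\item[(C5)] $n/\log n\le n'\le n$, $\eta\le\eta_0$, $M\le(n')^{1/4}$ and $M^{1-\gamma}n'/n\to\infty$. The integers $K$ and $m$ grow at most polynomially in $n$.
\end{itemize}
With a fixed validation fraction, $M$ may tend to infinity arbitrarily slowly. The choice $n'=\lceil n/\log n\rceil$, $M\asymp n^{1/5}$ works for every $\gamma$.

\subsection{Asymptotic Functional Normality}

The learned tangent set is
$$\mathcal T_n=\{\dot g_{\hat\theta}[v]:|v|\le1,\ \hat\theta\pm v\in\Theta\}.$$
We consider expansions on the hazard scale and on the log-hazard scale:
\begin{align}
\sqrt n\int h\,(e^{\hat g}-e^{g_0})\,d\mu&=\sqrt n\,\PP_n\psi(g_0)[h]+o_p(1),\label{E1}\\
\sqrt n\int h\,(\hat g-g_0)\,e^{g_0}d\mu&=\sqrt n\,\PP_n\psi(g_0)[h]+o_p(1).\label{E2}
\end{align}
The second is the expansion in Theorem 4.1 of Su et al. (2024). Let $\mathbb Z$ be the centered Gaussian process with covariance $\int hh'e^{g_0}d\mu$.

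\begin{theorem}[Asymptotic normality and efficiency]\label{clt}
Assume (C1)--(C3) and (C5).

(a) If $Me_n=O_p(1)$, then (\ref{E1}) holds uniformly over $h\in\mathcal T_n$. If $e_n=o_p(n^{-1/4})$, then (\ref{E1}) and (\ref{E2}) hold uniformly over all $h\in\FF$ within $\|\cdot\|$-distance $n^{-1/4}$ of $\mathcal T_n$.

(b) Under (C4), for any initialization, $\|\hat g-g_0\|=o_p(n^{-1/4})$. Both expansions hold uniformly over $\HH$, and their left sides converge weakly to $\mathbb Z$ in $\ell^\infty(\HH)$.

(c) Under (C4), let $\chi$ be a functional such that, for some $h\in\HH$,
$$\chi(g)-\chi(g_0)=\int h(g-g_0)e^{g_0}d\mu+O(\|g-g_0\|^2)$$
on uniformly bounded sets of functions $g$. Then $\chi(\hat g)$ is asymptotically linear with the efficient influence function $\psi(g_0)[h]$. If $n'=o(n)$, it attains the efficiency bound for all $n+n'$ observations.
\end{theorem}

The first part of (a) needs no particular rate. If the best of the first $K$ iterates is consistent and the validation fraction is fixed, every sufficiently slowly growing $M$ qualifies.

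For (N2), a H\"older ball with exponent $\alpha>d/2$ lies in a ball of $H^s$ whenever $d/2<s<\alpha$. Parts (b) and (c) thus apply to all such $g_0$ and $h$. If in addition $\eta K\ge n^2$, Theorem \ref{oracle} gives $\|\hat g-g_0\|=O_p(n^{-s/(2s+d)})$. The same estimator therefore has the usual optimal rate for smoothness $s$ and is efficient for all these functionals at once.

\subsection{Hypothesis Testing}

To test $g_0=g^*$ for a given $g^*\in\FF$, we use the statistic of Su et al. (2024),
$$T_n(W)=\sqrt n\,\PP_nN\{W(\hat g-g^*)\}.$$
For two independent groups with a common law of $(X,C)$, let $\hat g_1$ and $\hat g_2$ be separate fits. Let the training sizes satisfy $n_1/n\to\pi\in(0,1)$, where $n=n_1+n_2$. With $\PP_n$ the pooled training measure, we test equality of the two conditional hazards by
$$U_n(W)=\sqrt{n_1n_2/n}\;\PP_nN\{W(\hat g_1-\hat g_2)\}.$$
Fix $\mathcal W\subset\HH$ containing some $W$ with $\|W\|>0$. Let $q_a$ be the conditional $1-a$ quantile, given the data, of
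$$\sup_{W\in\mathcal W}\Big|n^{-1/2}\sum_{i=1}^n\zeta_i\Delta_iW(Y_i,X_i)\Big|,$$
where the $\zeta_i$ are independent standard normal variables.

\begin{theorem}[One-sample and two-sample tests]\label{tests}
Assume (C1)--(C5), in each group for the two-sample problem. Under the respective null hypotheses, $T_n$ and $U_n$ converge weakly to $\mathbb Z$ in $\ell^\infty(\HH)$. The tests that reject when $\sup_{\mathcal W}|T_n|>q_a$, or when $\sup_{\mathcal W}|U_n|>q_a$, have asymptotic level $a$. If $\mathcal W$ is a centered Sobolev ball, both tests are consistent against every fixed alternative satisfying these conditions at which the two log hazards differ in $\|\cdot\|$.
\end{theorem}

\subsection{Necessity of a Growing Block}

\begin{proposition}[Non-Gaussian limit]\label{neg}
Let $g_\theta\equiv\theta\in[-2,2]$, $g_0\equiv0$, $\theta_0=-1$ and $I=\PP\Delta>0$. Suppose that $n/n'\to\rho<\infty$, $\eta\to0$, $\eta K/\log n\to\infty$ and $\eta m\to M_0\in[0,\infty)$, with $m=0$ allowed. Then
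$$
\sqrt{nI}\;\theta_{k^*+m}\ \to\ Z_1-e^{-IM_0}(Z_1-\sqrt\rho\,Z_2)_+
$$
in distribution, where $Z_1$ and $Z_2$ are independent standard normal variables. For $m\ge1$, we have $\hat\theta=\theta_{k^*+m}$ with probability tending to one.
\end{proposition}

This model satisfies (C1)--(C4), with $\HH$ the constants in $[-1,1]$. Restoring the best weights means taking $m=0$, and the limit is then $\min(Z_1,\sqrt\rho Z_2)$. With an 80/20 split, the nominal 5\% test based on $T_n(1)$ has limiting size
$$1-\Phi(1.96)\Phi(0.98)+\Phi(-1.96)\Phi(-0.98)\approx0.189 .$$

\section{Concluding Remarks}

Under the stated conditions, a validation stop after a long block solves the score equations accurately enough for root-$n$ inference. The practical advice is to check the validation loss at well-spaced times and to keep the last weights.

Several cases remain open. Condition (C3) excludes trained ReLU layers and rapidly growing weights, and (\ref{descent}) excludes unmodified stochastic gradient methods. We therefore make no claim about the exact ReLU maximizer of Su et al. (2024) or about their particular implementation, and we do not treat their goodness-of-fit test. For the plain network (N1), accuracy of the fit remains an assumption, and the admissible weight functions depend on the learned tangent set. For (N2) and (N3), it is the Fourier layer that rules out spurious stationary points. Theorem \ref{oracle} retains any gain in prediction that the hidden layers produce, but we do not prove that they produce one.

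\section*{Supplementary Materials}

Below, $c$ and $c'$ denote positive constants with the same dependence as in $\lesssim$. We write $S_g(f)=\PP_n\psi(g)[f]$.

\subsection*{A. Preliminaries}

{\it Empirical processes.} By (C2) and the counting process martingale (Andersen et al., 1993),
$$
\PP Nf=\int fe^{g_0}d\mu,\qquad \PP\{\psi(g_0)[h]\,\psi(g_0)[h']\}=\int hh'e^{g_0}d\mu .
$$
Hence $\PP\psi(g)[f]=\int f(e^{g_0}-e^g)d\mu$. Since $Y\le1$, we also have $\PP(Nf)^2+\PP(Rf)^2\lesssim\|f\|^2$.

Put $\phi_n(r)=n^{-1/2}r^{1-\gamma}+\tau_n^2$. Then $\phi_n\le\phi_{n'}$, and $\phi_n(r)\lesssim n^{-1/2}$ for bounded $r$. We use Lemma 5.13 of van de Geer (2000) in the following form. Suppose a uniformly bounded class contains $0$ and has $L^2(\PP)$ bracketing entropy at most a constant times $\epsilon^{-2\gamma}$. Then, with probability at least $1-\delta$, every member $u$ satisfies
$$|(\PP_n-\PP)u|\le c\,\phi_n(\|u\|_{L^2(\PP)}),$$
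where $c$ depends only on the two bounds, $\gamma$ and $\delta$.

Let $\FF^*$ consist of the functions $f_1$, $f_1f_2$, $f_1e^{f_2}$ and $f_1(e^{f_2}-e^{f_3})$ with $f_i\in\FF$. Its sup-norm entropy is $\lesssim\epsilon^{-2\gamma}$, and $N$ and $R$ are contractions in the sup norm. So there is an event $E$ of probability at least $1-\delta$ on which
\begin{equation}\label{emp}
|(\PP_n-\PP)Nf|+|(\PP_n-\PP)Rf|\lesssim\phi_n(\|f\|)\qquad\text{for all }f\in\FF^*,
\end{equation}
and on which the same holds for $\PP'$ with $\phi_{n'}$. On $E$, for $g\in\FF$ and $f$ in a fixed multiple of $\FF$,
\begin{equation}\label{sc}
\Big|S_g(f)-\int f(e^{g_0}-e^g)d\mu\Big|\lesssim\phi_n(\|f\|),\qquad
|S_g(f)|\lesssim\|g-g_0\|\,\|f\|+\phi_n(\|f\|).
\end{equation}
The event $E$ does not involve the network or the algorithm.

\medskip\noindent{\it Descent.} The class $\FF$ is closed and convex. So (C3) and Taylor's formula give, for $\theta,\theta+v\in\Theta$,
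\begin{equation}\label{tay}
g_{\theta+v}-g_\theta\in|v|\FF,\qquad g_{\theta+v}-g_\theta-\dot g_\theta[v]\in\tfrac12|v|^2\FF .
\end{equation}
Differentiation gives $\langle\nabla Q(\theta),v\rangle=-S_{g_\theta}(\dot g_\theta[v])$ and
\begin{equation}\label{hess}
\nabla^2Q(\theta)[v,v]=\PP_nR(e^{g_\theta}\dot g_\theta[v]^2)-S_{g_\theta}(\ddot g_\theta[v,v]).
\end{equation}
The Hessian therefore has operator norm at most $1/\eta_0$.

Put $s_j=|\theta_{j+1}-\theta_j|/\eta$. The projection in (\ref{gd}) satisfies
$$
\langle\theta_j-\eta\nabla Q(\theta_j)-\theta_{j+1},\ \theta-\theta_{j+1}\rangle\le0\qquad\text{for all }\theta\in\Theta .
$$
Combine this with the Hessian bound, first at $\theta=\theta_j$ and then at a general $\theta$. We obtain
\begin{equation}\label{pg}
Q(\theta_j)-Q(\theta_{j+1})\ge\tfrac12\eta s_j^2,\qquad \Gamma(\theta_{j+1})\le2s_j ,
\end{equation}
and (\ref{descent}) follows.

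\medskip\noindent{\it A consequence of (C4).} We claim that on $E$, for every $\theta\in\Theta$,
\begin{equation}\label{land}
\sup_{h\in\HH}|S_{g_\theta}(h)|+\|g_\theta-g_0\|^2\lesssim\Gamma(\theta)+\tau_n^2 .
\end{equation}
The argument tests a variational inequality near the truth, as Nickl (2007) does for a constrained maximum likelihood estimator.

Write $g=g_\theta$ and $\varepsilon=\|g-g_0\|$. By (C4),
$$h+g_0-g=\dot g_\theta[\theta'-\theta]+r,\qquad \|r\|\le A_1\tau_n,\quad r\in(A+3)\FF .$$
The definition of $\Gamma$ and (\ref{sc}) give
$$
S_g(h)+S_g(g_0-g)\le A\Gamma(\theta)+c(\varepsilon\tau_n+\tau_n^2),\qquad
S_g(g_0-g)\ge e^{-A}\varepsilon^2-c\,\phi_n(\varepsilon).
$$
Now $\phi_n(\varepsilon)=\tau_n^{1+\gamma}\varepsilon^{1-\gamma}+\tau_n^2$. Young's inequality therefore yields
$$S_g(h)+\tfrac12e^{-A}\varepsilon^2\le A\Gamma(\theta)+c'\tau_n^2 .$$
Applying this to $h$ and $-h$ proves (\ref{land}).

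\subsection*{B. Proof of Theorem \ref{score}}

We work on $E$. Put
$$D=Q(\theta_k)-Q(\theta_{k+m}),\qquad b=2\sqrt{MD}.$$
Let $\theta^\dagger$ minimize $\Gamma$ among $\theta_{k+1},\dots,\theta_{k+m}$, and put $g^\dagger=g_{\theta^\dagger}$. Summing (\ref{descent}) and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{win}
|\theta_i-\theta_j|\le b\quad(k\le i,j\le k+m),\qquad \Gamma(\theta^\dagger)^2\le16D/M .
\end{equation}
If $D=0$, then (\ref{main}) is immediate. So suppose $D>0$.

\medskip\noindent{\it Step 1: the training gain is bounded by noise.} Let $f=(g^{(k+m)}-g^{(k)})/b$. By (\ref{tay}), $f\in\FF$, and by convexity $g^{(k)}+tbf\in\FF$ for $0\le t\le1$. The stopping inequality (\ref{stop}) and (\ref{emp}) give
\begin{align*}
D-\frac1n&\le(Q'-Q)(\theta_{k+m})-(Q'-Q)(\theta_k)\\
&=b\int_0^1(\PP_n-\PP')\psi(g^{(k)}+tbf)[f]\,dt\ \le\ c\sqrt{MD}\;\phi_{n'}(\|f\|).
\end{align*}
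Hence
\begin{equation}\label{key}
D\lesssim n^{-1}+M\,\phi_{n'}(\|f\|)^2 .
\end{equation}
The crude bound $\|f\|\le A$ gives $D\lesssim M/n'$. Since $M\le(n')^{1/4}$, it follows that
\begin{equation}\label{crude}
b\lesssim M/\sqrt{n'}\le1/M,\qquad \Gamma(\theta^\dagger)\lesssim1/\sqrt{n'}\le1/M^2 .
\end{equation}

\medskip\noindent{\it Step 2: the residual is small throughout the block.} In case (a) we have $\|g^{(k)}-g_0\|\lesssim1/M$ by assumption. In case (b), (\ref{land}) and (\ref{crude}) give $\|g^\dagger-g_0\|\lesssim1/M$, and then (\ref{tay}) gives the same bound for $g^{(k)}$.

Let $U=\{\theta\in\Theta:|\theta-\theta_k|\le b\}$. This set is convex and contains the block. By (\ref{tay}) and (\ref{crude}), $\|g_\theta-g_0\|\lesssim1/M$ on $U$. So (\ref{sc}) gives
\begin{equation}\label{res}
\sup_{\theta\in U}\ \sup_{u\in\FF}|S_{g_\theta}(u)|\lesssim1/M .
\end{equation}

\medskip\noindent{\it Step 3: the function moves little.} For $k\le i\le k+m$, put $u_i=g^{(i)}-g^\dagger$. Then
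$$
Q(\theta_i)-Q(\theta^\dagger)+S_{g^\dagger}(u_i)=\PP_nR\{e^{g^\dagger}(e^{u_i}-1-u_i)\}\ge\tfrac12e^{-A}\,\PP_nRu_i^2 .
$$
The difference of losses is at most $D$, because $Q$ decreases along the block. By (\ref{tay}), (\ref{win}) and (\ref{res}),
$$
S_{g^\dagger}(u_i)\le b\,\Gamma(\theta^\dagger)+c\,b^2/M\lesssim D .
$$
Thus $\PP_nR(u_i/b)^2\lesssim D/b^2\lesssim1/M$. Since $u_i/b\in\FF$, (\ref{emp}) gives $\|u_i/b\|^2\lesssim1/M+n^{-1/2}\lesssim1/M$. By the triangle inequality,
\begin{equation}\label{move}
\|f\|^2\lesssim1/M,\qquad \|g^{(i)}-g^{(k)}\|^2\lesssim D\quad(k\le i\le k+m).
\end{equation}
We now return to (\ref{key}). Because $M\le(n')^{1/(1+\gamma)}$, we have $\tau_{n'}^4\le M^{-(1-\gamma)}/n'$. Therefore
\begin{equation}\label{gain}
D\lesssim n^{-1}+M\{M^{-(1-\gamma)}/n'+\tau_{n'}^4\}\lesssim M^\gamma/n' .
\end{equation}
With (\ref{win}) and (\ref{move}), this proves both bounds in (\ref{main}) with $\theta^\dagger$ in place of $\theta_{k+m}$. It also proves the second bound for $\theta_{k+m}$. So far the algorithm has entered only through (\ref{descent}).

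\medskip\noindent{\it Step 4: the last iterate.} By (\ref{hess}) and (\ref{res}), the eigenvalues of $\nabla^2Q$ on $U$ lie in $[-c/M,1/\eta]$. The map $\theta\mapsto\theta-\eta\nabla Q(\theta)$ is therefore Lipschitz on $U$ with constant $1+c\eta/M=1+c/m$. Since $\Pi$ is nonexpansive, $s_{j+1}\le(1+c/m)s_j$ within the block. By (\ref{pg}),
$$
\Gamma(\theta_{k+m})\le2s_{k+m-1}\le2e^c\min_{k\le j<k+m}s_j\lesssim\sqrt{D/M}.
$$
Together with (\ref{gain}), this completes the proof of (\ref{main}). The last display of part (b) follows from (\ref{land}). \qed

\subsection*{C. Proof of Theorem \ref{oracle}}

The loss $Q'$ is bounded, and each block that fails (\ref{stop}) lowers it by more than $1/n$. Hence $\hat k\le K+cnm$, and $Q'(\theta_{\hat k})\le Q'(\theta_k)$ for all $k\le K$.

We use the standard hold-out argument. Put
$$\rho_k=\PP\{l(g_0)-l(g^{(k)})\}=\int e^{g_0}\{e^{g^{(k)}-g_0}-1-(g^{(k)}-g_0)\}d\mu\asymp\|g^{(k)}-g_0\|^2 .$$
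Given the training sample, $l(g_0)-l(g^{(k)})$ is a fixed bounded function with second moment $\lesssim\rho_k$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
$$
|(\PP'-\PP)\{l(g_0)-l(g^{(k)})\}|\le\rho_k/2+c'\ell_n/n'\qquad\text{for all }k\le K+cnm .
$$
So $\rho_{\hat k}\le3\rho_k+4c'\ell_n/n'$ for $k\le K$, and thus
$$\|g^{(\hat k)}-g_0\|^2\lesssim e_n^2+\ell_n/n' .$$
If $e_n\le A_1/M$, the right side is $\lesssim M^{-2}$, and Theorem \ref{score}(a) applies with a larger constant. Under (C4), Theorem \ref{score}(b) applies. In either case (\ref{main}) holds at $\hat k$, and the triangle inequality gives the stated bound.

Finally, $Q$ is bounded, so (\ref{descent}) gives $\min_{1\le j\le K}\Gamma(\theta_j)^2\lesssim1/(\eta K)$. If $\eta K\ge n^2$ and (C4) holds, then (\ref{land}) gives $e_n^2\lesssim n^{-1}+\tau_n^2\lesssim\tau_n^2$. \qed

\subsection*{D. Proofs of Theorems \ref{clt} and \ref{tests}}

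{\it Theorem \ref{clt}.} Under (C5), both $M^{-(1-\gamma)/2}/\sqrt{n'}$ and $(M^\gamma+\ell_n)/n'$ are $o(n^{-1/2})$. In every case of the theorem, Theorems \ref{score} and \ref{oracle} therefore give $\Gamma(\hat\theta)=o_p(n^{-1/2})$ and $\|\hat g-g_0\|=o_p(1)$. They give $\|\hat g-g_0\|=o_p(n^{-1/4})$ under (C4), and also when $e_n=o_p(n^{-1/4})$.

For $h\in\FF$ we have the identity
$$
\int h(e^{\hat g}-e^{g_0})d\mu-\PP_n\psi(g_0)[h]=-S_{\hat g}(h)-(\PP_n-\PP)R\{h(e^{\hat g}-e^{g_0})\}.
$$
By (\ref{emp}) and consistency, the last term is $o_p(n^{-1/2})$ uniformly over $\FF$. The left sides of (\ref{E1}) and (\ref{E2}) differ by $O(\sqrt n\|\hat g-g_0\|^2)$. It remains to show that $S_{\hat g}(h)=o_p(n^{-1/2})$ uniformly over each index set.

For $h\in\mathcal T_n$, the definition of $\Gamma$ gives $|S_{\hat g}(h)|\le\Gamma(\hat\theta)$. If $h\in\FF$ and $h'\in\mathcal T_n$ satisfy $\|h-h'\|\le2n^{-1/4}$, then on $E$
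$$
|S_{\hat g}(h-h')|\lesssim n^{-1/4}\|\hat g-g_0\|+\phi_n(n^{-1/4}),
$$
which is $o_p(n^{-1/2})$ when $e_n=o_p(n^{-1/4})$. This proves (a).

For (b), Theorem \ref{score}(b) bounds the score over $\HH$. Weak convergence follows from (C1) and the bracketing central limit theorem (van der Vaart and Wellner, 1996, Section 2.5.2).

In (c), asymptotic linearity follows from (b). The submodel $g_0+tf$ has score $\psi(g_0)[f]$. Along it, $\chi$ has derivative $\int hfe^{g_0}d\mu=\PP\{\psi(g_0)[h]\,\psi(g_0)[f]\}$. The function $\psi(g_0)[h]$ is itself such a score, and it is orthogonal to the scores for the law of $(X,C)$, on which $\chi$ does not depend. It is therefore the efficient influence function. \qed

\medskip\noindent{\it Theorem \ref{tests}.} By (\ref{emp}), uniformly over $W\in\HH$,
$$\PP_nN\{W(\hat g-g_0)\}=\int W(\hat g-g_0)e^{g_0}d\mu+o_p(n^{-1/2}).$$
Under the two-sample null hypothesis the pooled sample is i.i.d., so this also holds for each $\hat g_j$. Theorem \ref{clt}(b) and the independence of the groups give both weak limits.

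Given the data, the multiplier process is Gaussian. Its covariance $\PP_nN(WW')$ converges uniformly to that of $\mathbb Z$. Its canonical metric is dominated by the sup norm, so (C1) and Dudley's entropy bound give tightness. It therefore converges conditionally to $\mathbb Z$. The law of $\sup_{\mathcal W}|\mathbb Z|$ is continuous, which gives the level.

Under an alternative, $q_a=O_p(1)$. In the one-sample case, $T_n(W)/\sqrt n$ tends to $\int W(g_0-g^*)e^{g_0}d\mu$. In the two-sample case the two at-risk measures are equivalent. Then $U_n(W)/\sqrt n$ tends to a positive multiple of the integral of $W$ times the difference of the log hazards, taken against the pooled event measure. A Sobolev ball has dense span in $L^2$ of either measure, so some $W\in\mathcal W$ makes the limit nonzero. \qed

\subsection*{E. Proof of Proposition \ref{neg}}

The two losses are strictly convex, with minimizers $\bar\theta=\log(\PP_n\Delta/\PP_nY)$ and $\bar\theta'=\log(\PP'\Delta/\PP'Y)$. By the delta method, $\sqrt{nI}(\bar\theta,\bar\theta')\to(Z_1,\sqrt\rho Z_2)$.

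Put $x_k=\bar\theta-\theta_k$. With probability tending to one, the projection is inactive and
$$x_{k+1}=(1-\eta a_k)x_k,\qquad a_k=(\PP_nY)(e^{\bar\theta}-e^{\theta_k})/x_k,$$
where $a_k$ lies between two positive constants. Thus $x_k$ is positive and decreasing, the ratios $x_{k+1}/x_k$ tend to one uniformly, and $x_K=o_p(n^{-1/2})$.

If $\bar\theta-\bar\theta'\le x_K$, then $k^*=K$. Otherwise $x_{k^*}$ is one of the two terms of the sequence adjacent to $\bar\theta-\bar\theta'$. In both cases
$$x_{k^*}=(\bar\theta-\bar\theta')_++o_p(n^{-1/2}).$$
For $k\ge k^*$ we have $a_k=I+o_p(1)$ uniformly, because $\PP Y=\PP\Delta$. The next $m$ steps multiply $x_{k^*}$ by $e^{-IM_0}+o_p(1)$, which gives the limit.

If $k^*+m\le K$, then (\ref{stop}) holds at $k^*$ by minimality. Otherwise $\theta_{k^*}$ and $\theta_{k^*+m}$ are both within $o_p(n^{-1/2})$ of $\bar\theta$, where the derivative of $Q'$ is $O_p(n^{-1/2})$. Their validation losses then differ by $o_p(1/n)$. Hence $\hat k=k^*$ with probability tending to one. \qed

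\subsection*{F. Proof of Proposition \ref{ex}}

For $s>d/2$, a ball of $H^s(\Omega)$ is compact in $C(\Omega)$ and has sup-norm entropy of order $\epsilon^{-d/s}$ (Edmunds and Triebel, 1996). This gives (C1). The diameters of the parameter sets are bounded by construction.

Fix an integer $r>s+3$, and let $\|\cdot\|_r$ be the norm of $C^r(\Omega)$. Constants in this proof may depend on the fixed design parameters, but not on the widths or on $J$. For a direction $v=(\dot W^l,\dot\nu^l)_l$ with $|v|\le1$, we claim that
$$
\max_i\|z_i^l\|_r\le c,\qquad \ave_i\|\dot z_i^l\|_r^2\le c,\qquad \ave_i\|\ddot z_i^l\|_r\le c .
$$
This is clear for $l=1$, since $z^1$ is linear in the parameters. The first bound passes to the next layer because the weights are bounded and $\sigma$ maps bounded subsets of $C^r$ to bounded subsets. For the other two, differentiation gives
\begin{align*}
\dot z_i^{l+1}&=\dot\nu_i^l+\ave_j\{\dot W^l_{ij}\sigma(z_j^l)+W^l_{ij}\sigma'(z_j^l)\dot z_j^l\},\\
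\ddot z_i^{l+1}&=\ave_j\{2\dot W^l_{ij}\sigma'(z_j^l)\dot z_j^l+W^l_{ij}\sigma''(z_j^l)(\dot z_j^l)^2+W^l_{ij}\sigma'(z_j^l)\ddot z_j^l\}.
\end{align*}
The algebra property of $C^r$ and the Cauchy--Schwarz inequality close the induction. The output dimension is fixed, so $F_\omega$ and its first two parameter derivatives are bounded in $C^r$. Also, $f^s_\beta$ is linear in $\beta$, with periodic $H^s$ norm comparable to $|\beta|$. This proves (C3) for (N1) and (N2).

For (N3), the map $z_\omega=\mathrm{id}+\kappa F_\omega$ is a diffeomorphism of $\mathbb R^d$. Its derivatives of orders $1$ to $r$, and those of its inverse, are bounded uniformly in $\omega$. Composition with $z_\omega$ or its inverse, and multiplication by a bounded element of $C^r$, are therefore uniformly bounded on Sobolev spaces of order at most $s+2$. Writing $f=f^{s+2}_\beta$ and $z=z_\omega$, we have
$$
\dot g=\dot f(z)+\nabla f(z)\cdot\dot z,\qquad
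\ddot g=2\nabla\dot f(z)\cdot\dot z+\nabla^2f(z)[\dot z,\dot z]+\nabla f(z)\cdot\ddot z .
$$
At most two derivatives fall on $f$, so these functions are bounded in $H^s(\Omega)$. This proves (C3).

For (C4), take $\theta'=(\omega,\beta')$. Both networks are linear in $\beta$, so $g_\theta+\dot g_\theta[\theta'-\theta]=g_{\theta'}$. For (N2), extend $g_0+h-F_\omega$ to a function supported in $[-1,2]^d$. For (N3), extend $g_0+h$ in the same way and compose with $z_\omega^{-1}$. The resulting function is supported inside one period cell, if the period is large enough. Its norm in $H^s$, respectively $H^{s+2}$, is bounded independently of $B_1$.

Let $\beta'$ represent the Fourier series of this function truncated at $J$. Then $|\beta'|\le B_1$ for large $B_1$. Since $X$ has a bounded density and $s>d/2$,
$$
\|g_{\theta'}-g_0-h\|\le cJ^{-s}\le cn^{-s/(2d)}\le cn^{-s/(2s+d)}=c\tau_n . \eqno\square
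$$

\vspace{.1in}
\noindent{\large\bf References}
\begin{description}
\item Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). {\it Statistical Models Based on Counting Processes}. Springer.
\item Attouch, H., Bolte, J. and Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems. {\it Mathematical Programming} {\bf 137}, 91--129.
\item Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. {\it The Annals of Statistics} {\bf 31}, 1033--1053.
\item Cheng, H.-T. et al. (2016). Wide \& deep learning for recommender systems. arXiv:1606.07792.
\item Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. {\it The Econometrics Journal} {\bf 21}, C1--C68.
\item Cho, B., Mukhin, Y., Gan, K. and Malenica, I. (2024). Kernel debiased plug-in estimation. {\it International Conference on Machine Learning}.
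\item Cox, D. R. (1972). Regression models and life-tables. {\it Journal of the Royal Statistical Society: Series B} {\bf 34}, 187--220.
\item Dombry, C. and Duchamps, J.-J. (2026). A functional central limit theorem for kernel gradient flow and infinitesimal gradient boosting. arXiv:2606.25494.
\item Edmunds, D. E. and Triebel, H. (1996). {\it Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press.
\item Farrell, M. H., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. {\it Econometrica} {\bf 89}, 181--213.
\item Garc\'ia Meixide, C., Wang, M., Schuler, A. and van der Laan, M. J. (2026). Highly adaptive empirical risk minimization with principal components. arXiv:2603.18204.
\item Ghosal, S., Meng, X. and Li, Y. (2026). Beyond consistency: Inference for the relative risk functional in deep nonparametric Cox models. arXiv:2603.23835.
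\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Li, Y., Yu, Z., Chen, G. and Lin, Q. (2024). On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. {\it Journal of Machine Learning Research} {\bf 25}.
\item Liu, J. Z. et al. (2020). Simple and principled uncertainty estimation with deterministic deep learning via distance awareness. {\it Advances in Neural Information Processing Systems} {\bf 33}.
\item Liu, M. and Cheng, G. (2018). Early stopping for nonparametric testing. arXiv:1805.09950.
\item Mahsereci, M., Balles, L., Lassner, C. and Hennig, P. (2017). Early stopping without a validation set. arXiv:1703.09580.
\item Nguyen, P.-M. and Pham, H. T. (2023). A rigorous framework for the mean field limit of multilayer neural networks. {\it Mathematical Statistics and Learning} {\bf 6}, 201--357.
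\item Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. {\it Probability Theory and Related Fields} {\bf 138}, 411--449.
\item Raskutti, G., Wainwright, M. J. and Yu, B. (2014). Early stopping and non-parametric regression: An optimal data-dependent stopping rule. {\it Journal of Machine Learning Research} {\bf 15}, 335--366.
\item Shen, X. (1997). On methods of sieves and penalization. {\it The Annals of Statistics} {\bf 25}, 2555--2591.
\item Su, W., Liu, K.-Y., Yin, G., Huang, J. and Zhao, X. (2024). Deep nonparametric inference for conditional hazard function. arXiv:2410.18021.
\item van de Geer, S. (2000). {\it Empirical Processes in M-Estimation}. Cambridge University Press.
\item van der Laan, M. J., Benkeser, D. and Cai, W. (2023). Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. {\it The International Journal of Biostatistics} {\bf 19}, 261--289.
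\item van der Laan, M. J. and Rubin, D. (2006). Targeted maximum likelihood learning. {\it The International Journal of Biostatistics} {\bf 2}.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Zhong, Q., Mueller, J. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. {\it The Annals of Statistics} {\bf 50}, 1348--1375.
\end{description}
\end{document}
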